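\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Stability of lot-sizing games with heterogeneous costs: a short proof through spot prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a setup-inventory game, several firms pool their orders in an uncapacitated
lot-sizing problem with nonnegative setup costs and nonnegative linear
purchasing, holding and backlogging costs. Each coalition operates at the lowest
costs of its members. A theorem of Guardiola, Meca and Puerto states that all
these games are balanced. We give a short, self-contained proof. We offer the
grand coalition a fictitious spot market without setup costs, and we lower its
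prices as far as possible without making it profitable. Charging every firm for
its demand at these prices gives a core-allocation. The argument needs no linear
programming duality, no integrality theorem and no appeal to the
Bondareva--Shapley theorem.

\medskip\noindent\textbf{Key words:} lot-sizing, backlogging, heterogeneous
costs, cooperative game, core.
\end{abstract}

\section{Introduction}

Firms that buy the same product can save setup costs by ordering together. Such
an agreement is stable when the joint cost can be divided so that no group of
firms would do better alone, that is, when the associated cooperative game has a
nonempty core.

Van den Heuvel et al.\ (2007) establish stability for the model of Wagner and
Whitin (1958), with costs common to all firms and no backlogging. Guardiola, Meca
and Puerto (2021a) allow backlogging and firm-dependent costs, and call the
resulting games setup-inventory games (henceforth, SI-games). Their main result,
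Theorem 3.3, says that every SI-game is balanced. Their argument approximates
balancing coefficients by rationals, replicates the coalitions, recombines the
optimal plans of the replicas and passes to the limit. (One step of it fails as
written; see the end of Section \ref{sec:coop}.) Allocations based on unit prices
are studied for the same games in Guardiola et al.\ (2021b).

The work closest to ours is Chen and Zhang (2016), which treats common costs,
backlogging and concave ordering costs. Following the duality approach of Owen
(1975), they formulate an integer program, prove that its linear relaxation has
no integrality gap, and show that a suitably chosen optimal dual solution gives
unit prices that define a core-allocation. The theorem on SI-games follows from
their result by giving every firm the costs of the grand coalition. Gopaladesikan
et al.\ (2012) compute core-allocations of lot-sizing games by a primal-dual
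algorithm. Another route goes through facility location. The core of a facility
location game is nonempty exactly when a linear relaxation has no integrality gap
(see Kolen, 1983, and Goemans and Skutella, 2004), and tight formulations of
lot-sizing with backlogging are given by Pochet and Wolsey (1988). Each of these
routes has to establish, or quote, the exactness of a linear relaxation.

Our contribution is a proof of the full theorem on SI-games that needs neither a
relaxation nor a recombination of plans. Suppose that the product can also be
bought in each period $t$ at a spot price $y_t$, with no setup cost. Lower these
prices as far as possible without reducing the optimal cost of the grand
coalition. Then, for every $t$, some optimal plan can be cut in two at $t$, and a
telescoping sum shows that the total demand, valued at the spot prices, is worth
exactly the optimal cost. No coalition is overcharged at these prices. If one
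were, the grand coalition could save by following the plan of that coalition and
buying the rest on the spot market.

Only the proof is claimed as new, and two of its ingredients have classical
ancestors. Cutting the horizon where no stock or backlog crosses is the basis of
the dynamic programs of Wagner and Whitin (1958) and Zangwill (1969). Moving a
vector until each coordinate is blocked by a tight constraint is a familiar
device for polymatroids (Edmonds, 1970). No theorem from these papers is used.

\section{Model}\label{sec:model}

An SI-problem has periods $1,\dots,T$. Period $t$ has an integer demand
$d_t\ge0$, a setup cost $k_t\ge0$, and unit purchasing, holding and backlogging
costs $p_t,h_t,b_t\ge0$. With order sizes $q_t$, inventories $I_t$ and backlogs
$E_t$, the problem is
\begin{align*}
\min\quad &\sum_{t=1}^{T}(p_tq_t+h_tI_t+b_tE_t)+\sum_{t:\,q_t>0}k_t\\
\text{s.t.}\quad &I_0=I_T=E_0=E_T=0,\\
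&I_t-E_t=I_{t-1}-E_{t-1}+q_t-d_t,\qquad q_t,I_t,E_t\in\mathbb{Z}_+,
\qquad t=1,\dots,T.
\end{align*}

Carrying one unit bought in period $s$ to the demand of period $u$
costs\footnote{The cost-plan vectors of Guardiola et al.\ (2021a) charge
$b_{u+1}+\dots+b_s$ when $s>u$. This only relabels $b$, and our proof applies to
either convention.}
\[
\ell(s,u)=
\begin{cases}
h_s+\dots+h_{u-1} & \text{if } s<u,\\
0 & \text{if } s=u,\\
b_u+\dots+b_{s-1} & \text{if } s>u.
\end{cases}
\]
A \emph{source} is an opportunity to buy, specified by a period, a setup cost and
a unit price. The problem above has one source in each period $s$, with setup
cost $k_s$ and price $p_s$. For a source $a$ in period $s$, let $P_u(a)$ be its
unit price plus $\ell(s,u)$. Going from $s$ to $u$ by way of $t$ includes every
step of the direct route, so
\begin{equation}\label{eq:tri}
P_u(a)\le P_t(a)+\ell(t,u),\quad
\text{with equality if $t$ lies between $s$ and $u$.}
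\end{equation}
Throughout, ``between'' includes the endpoints.

A \emph{plan} $\sigma$ for $d$ assigns a source $\sigma_u$ to each period $u$
with $d_u>0$. Its cost is the sum of $d_uP_u(\sigma_u)$ over these periods, plus
the setup cost of each source used, counted once. As usual, the optimal value of
the SI-problem is the least cost of a plan. Indeed, a plan gives a feasible
solution of the same cost. Conversely, a feasible solution is a flow from orders
to demands. Decompose it into paths and cycles, discard the cycles, and serve
each period entirely from the placed order that delivers to it most cheaply. This
gives a plan that costs no more.

\section{Cooperation in lot-sizing with a spot market}\label{sec:coop}

An SI-situation $(N,D,Z)$ consists of a finite set $N$ of players, their demand
vectors $D=(d^i)_{i\in N}$ and their cost vectors
$Z=(k^i,h^i,b^i,p^i)_{i\in N}$, all as in Section \ref{sec:model}. A nonempty
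coalition $S\subseteq N$ faces the SI-problem with data
\[
d^S_t=\sum_{i\in S}d^i_t,\quad k^S_t=\min_{i\in S}k^i_t,\quad
h^S_t=\min_{i\in S}h^i_t,\quad b^S_t=\min_{i\in S}b^i_t,\quad
p^S_t=\min_{i\in S}p^i_t .
\]
Its optimal value is $c(S)$. Together with $c(\varnothing)=0$, this defines the
\emph{SI-game} $(N,c)$.

Write $x(S)=\sum_{i\in S}x_i$. A vector $x\in\mathbb{R}^N$ is a
\emph{core-allocation} if $x(N)=c(N)$ and $x(S)\le c(S)$ for all $S\subseteq N$.
The game is \emph{balanced} if $\sum_S\lambda_Sc(S)\ge c(N)$ for all weights
$\lambda_S\ge0$ such that $\sum_{S\ni i}\lambda_S=1$ for every $i\in N$.

From now on $d=d^N$, and plans are evaluated at the costs of the grand coalition.
Given $y\in\mathbb{R}^T_+$, add in each period $t$ a \emph{spot source} $m_t$,
with setup cost $0$ and unit price $y_t$. Relation \eqref{eq:tri} holds for these
sources too. Let $V_y(e)$ be the least cost of a plan for a demand vector $e$
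when both kinds of source are available, and write $y'e=\sum_ty_te_t$. Then
\begin{equation}\label{eq:basic}
V_y(e)\le y'e,\qquad V_y(d^S)\le c(S),\qquad V_y(e+f)\le V_y(e)+V_y(f).
\end{equation}
For the first inequality, serve each period $t$ from $m_t$. For the second, use
an optimal plan of $S$, which is no dearer at the costs of $N$. For the third,
take optimal plans for $e$ and $f$, and serve each period from the cheaper of the
(at most two) sources that they assign to it.

The following lemma provides the prices.

\begin{lemma}\label{lem:prices}
For every SI-situation there is $y\in\mathbb{R}^T_+$ with $y'd=V_y(d)=c(N)$.
\end{lemma}

\begin{proof}
Let $Y$ be the set of $y\in\mathbb{R}^T_+$ for which every plan for $d$ costs at
least $c(N)$. This set is closed, and it contains every $y$ whose coordinates are
all large enough. Choose $y\in Y$ minimizing $y_1+\dots+y_T$, and write $V=V_y$.
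By \eqref{eq:basic}, $c(N)=V(d)\le y'd$. It remains to prove $y'd\le V(d)$.

Fix a period $t$. We claim that some optimal plan $\sigma$ for $d$ satisfies
\begin{equation}\label{eq:cheap}
y_t\le P_t(a)\quad\text{for every source $a$ used by $\sigma$.}
\end{equation}
If $y_t=0$, any optimal plan does. If $y_t>0$, some optimal plan $\sigma$ serves
some period $u$ from $m_t$; otherwise, as there are finitely many plans, we could
lower $y_t$ slightly and stay in $Y$. Switching $u$ to a source $a$ already used
by $\sigma$ cannot reduce the cost, so by \eqref{eq:tri}
\[
y_t+\ell(t,u)\le P_u(a)\le P_t(a)+\ell(t,u).
\]
This proves \eqref{eq:cheap}.

Now reassign to $m_t$ every period $u$ with $d_u>0$ such that $t$ lies between
$u$ and the period of $\sigma_u$. By \eqref{eq:cheap} and the equality case of
\eqref{eq:tri}, the cost does not increase. In the new plan, $d_t$ is bought from
$m_t$. Apart from $m_t$, periods before $t$ use only sources before $t$, and
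periods after $t$ use only sources after $t$. Thus the three parts share no setup
cost. Write $d_{<t}$, $d_{\le t}$ and $d_{>t}$ for the vectors that agree with
$d$ on the indicated periods and vanish elsewhere. We obtain
\[
V(d_{<t})+y_td_t+V(d_{>t})\ \le\ V(d)\ \le\ V(d_{\le t})+V(d_{>t}),
\]
where the second inequality comes from \eqref{eq:basic}. Hence
$y_td_t\le V(d_{\le t})-V(d_{<t})$. Summing over $t$ gives $y'd\le V(d)$.
\end{proof}

Here is a small instance of these prices.

\begin{example}\label{ex}
Take two players and three periods, with $d^1=(2,1,0)$ and $d^2=(0,1,2)$. Both
players have $k_t=6$, $p_t=0$ and $h_t=b_t=1$ for all $t$. Each coalition has a
unique optimal plan, consisting of a single order:
\[
\begin{array}{|c|c|c|c|}
\hline
S & d^S & \text{ordering period} & c(S)\\ \hline
\{1\} & (2,1,0) & 1 & 7\\ \hline
\{2\} & (0,1,2) & 3 & 7\\ \hline
\{1,2\} & (2,2,2) & 2 & 10\\ \hline
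\end{array}
\]
At $y=(2,1,2)$, the best plan for $d$ that uses only spot sources costs $y'd=10$.
An ordinary order in period $1$, $2$ or $3$ saves at most $4$, $6$ or $4$
respectively, and has setup cost $6$. So $V_y(d)=10=c(N)$. At these prices each
player pays $5$.
\end{example}

\begin{theorem}\label{thm}
Let $(N,c)$ be the SI-game of any SI-situation, and let $y$ be as in Lemma
\ref{lem:prices}. Then $x_i=y'd^i$, $i\in N$, defines a core-allocation. In
particular, $(N,c)$ is balanced.
\end{theorem}

\begin{proof}
We have $x(N)=y'd=c(N)$. For every coalition $S$, \eqref{eq:basic} gives
\[
c(N)=V_y(d)\le V_y(d^S)+V_y(d-d^S)\le c(S)+y'(d-d^S)=c(S)+c(N)-x(S).
\]
So $x(S)\le c(S)$. For balancing weights $\lambda$, it follows that
$\sum_S\lambda_Sc(S)\ge\sum_S\lambda_Sx(S)=x(N)=c(N)$.
\end{proof}

Restricting an SI-situation to a coalition gives another SI-situation. Hence
every subgame also has a nonempty core, and SI-games are totally balanced.

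Example \ref{ex} also shows the difficulty with recombining plans. Give the three
coalitions weight $1/2$ each. Lemma 3.1 of Guardiola et al.\ (2021a; we refer to
the arXiv version of March 2021) builds two plans for $N$. In each period, the
$j$-th plan takes the $j$-th cheapest of the orders by which the coalitions serve
that period. The resulting ordering periods are $(1,2,3)$ for the first plan, and
$(2,1,2)$ or $(2,3,2)$ for the second. Each plan costs $18$, so inequality (10)
of that paper would read $7+7+10\ge18+18$. The cause is that an order can change
rank from one period to the next, and its setup cost is then paid in several
plans. The statement of their theorem is unaffected, as Theorem \ref{thm} shows.

\section{Concluding Remarks}

The stability of SI-games follows from one extremal choice of prices and one
telescoping sum. The order of the periods matters only in cutting a plan at $t$,
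and the heterogeneity of the costs enters only through $V_y(d^S)\le c(S)$.

The proof allows any finite number of ordinary sources in a period. It therefore
also gives a core-allocation when the players share nondecreasing concave
ordering costs $g_t$ with $g_t(0)=0$, and holding and backlogging costs remain
linear, as in Chen and Zhang (2016). Indeed, on the positive integers up to the
total demand, $g_t$ is the minimum of finitely many affine functions with
nonnegative slopes and intercepts. Make each of them a source in period $t$.
Every order is priced exactly by one of these sources. Since $g_t$ is
subadditive, splitting an order among several of them saves nothing. So $c(S)$ is
again the least cost of a plan, and Lemma \ref{lem:prices} and Theorem \ref{thm}
apply unchanged.

We have addressed existence only. For the computation of core-allocations in
polynomial time, see Chen and Zhang (2016) and Gopaladesikan et al.\ (2012).

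\begin{thebibliography}{99}

\bibitem{CZ} Chen X and Zhang J (2016) Duality approaches to economic lot-sizing
games. Production and Operations Management 25(7):1203--1215.

\bibitem{E} Edmonds J (1970) Submodular functions, matroids, and certain
polyhedra. In: Combinatorial Structures and Their Applications, Gordon and
Breach, 69--87.

\bibitem{GS} Goemans MX and Skutella M (2004) Cooperative facility location
games. Journal of Algorithms 50:194--214.

\bibitem{GUZ} Gopaladesikan M, Uhan NA and Zou J (2012) A primal-dual algorithm
for computing a cost allocation in the core of economic lot-sizing games.
Operations Research Letters 40:453--458.

\bibitem{GMPa} Guardiola LA, Meca A and Puerto J (2021a) Cooperation in
lot-sizing problems with heterogeneous costs: the effect of consolidated periods.
arXiv:2103.09086.

\bibitem{GMPb} Guardiola LA, Meca A and Puerto J (2021b) Unitary Owen points in
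cooperative lot-sizing models with backlogging. Mathematics 9(8):869.

\bibitem{K} Kolen A (1983) Solving covering problems and the uncapacitated plant
location problem on trees. European Journal of Operational Research 12:266--278.

\bibitem{O} Owen G (1975) On the core of linear production games. Mathematical
Programming 9:358--370.

\bibitem{PW} Pochet Y and Wolsey LA (1988) Lot-size models with backlogging:
strong reformulations and cutting planes. Mathematical Programming 40:317--335.

\bibitem{HBH} Van den Heuvel W, Borm P and Hamers H (2007) Economic lot-sizing
games. European Journal of Operational Research 176:1117--1130.

\bibitem{WW} Wagner HM and Whitin TM (1958) Dynamic version of the economic lot
size model. Management Science 5:89--96.

\bibitem{Z} Zangwill WI (1969) A backlogging model and a multi-echelon model of a
dynamic economic lot size production system: a network approach. Management
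Science 15(9):506--527.

\end{thebibliography}
\end{document}
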